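\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Achievability Proof for Deterministic Relay Networks
with State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay network with finite alphabets is considered, in which every
node observes a function of its neighbors' inputs and of an i.i.d.\
state known at the destinations. Lim, Kim, and Chung showed that a
single source can multicast at any rate below the cut-set bound
evaluated at independent inputs. A short, self-contained proof of this
theorem is given for all topologies, including those with cycles. At
every channel use, each relay sends a random function of everything it
has received, so the set of nodes that can tell two messages apart
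never shrinks. The proof needs no layering, time unfolding, block
Markov coding, compression indices, or typical sequences. It also
gives an explicit bound on the probability of error, which decays
exponentially at these rates.
\end{abstract}

\section{Introduction}

Ahlswede \emph{et al.}~\cite{Ahlswede00} showed that random relay
mappings achieve the multicast capacity of a wireline network. Their
analysis rests on one observation: when a destination confuses two
messages, the nodes that can distinguish them form a cut. This
argument was carried over to deterministic networks with broadcast by
Ratnakar and Kramer~\cite{Ratnakar06}, and to those with both
broadcast and interference by Avestimehr, Diggavi, and
Tse~\cite{Avestimehr07}. Networks with erasures known at the
destination were studied in \cite{Dana06} and \cite{Smith07}. Lim,
Kim, and Chung~\cite{Lim09} brought these models together by letting a
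deterministic network depend on an i.i.d.\ state known at the
destinations, and showed that the cut-set bound restricted to
independent inputs is achievable.

The proof in \cite{Lim09} has two stages. Layered networks are handled
by block Markov coding and joint typicality. The general case is then
outlined by unfolding the network in time and using a lemma
of~\cite{Avestimehr07}, based on submodularity, to compare the cuts of
the two networks. This comparison was later simplified
in~\cite{Avestimehr11}, but both stages remain. The most direct
earlier proof that we know is noisy network coding \cite{Lim11},
\cite[Ch.~18]{ElGamal11}, which also applies to noisy networks. It
avoids unfolding by repeating one message over $b$ blocks of length
$n$. The relays describe their observations by compression indices,
the decoder searches over all index sequences for joint typicality,
and the rate is obtained by letting first $n$ and then $b$ grow. A
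variant with short messages and backward decoding is given
in~\cite{Hou13}.

In this paper, we prove the theorem of \cite{Lim09} with a single
block. Each relay chooses every transmitted symbol as a random
function of its \emph{entire} past. The set of nodes that distinguish
two given messages can then only grow, so it changes fewer times than
there are nodes. At every other time, all nodes outside the set must
receive the same symbols under both messages. The conditional
probability of this event is exactly the quantity whose expected
negative logarithm is the value of the cut. Multiplying these
probabilities and applying a union bound proves the theorem.

Several ingredients come from earlier work. Distinguishability, and
decoding by comparison with the output that each message would
produce, are from \cite{Ahlswede00,Ratnakar06,Avestimehr07}; see
also~\cite{Kramer09}. The fact that memory at the nodes leads to
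nested cuts, which can change only a bounded number of times, is used
in \cite[Sec.~V]{Avestimehr11} to bound the min-cut of the unfolded
network. Random coding over everything a node has received was
analyzed for packet networks by Lun \emph{et al.}~\cite{Lun08}.
Closest in method is Haeupler's analysis of linear network coding
gossip~\cite{Haeupler11}, which follows a growing set of nodes for
each dual vector and then takes a union bound. The parameter $\rho$ in
our union bound is Gallager's~\cite{Gallager65}. What we add is a
symbol-by-symbol analysis, conditioned on the signals of the true
message, that lets these ideas handle nonlinear channels,
interference, and state in one step.

\section{Problem Statement and Preliminaries}\label{SEC:model}

Our notation is close to that of \cite{Lim09}. The input of node $v$
at time $i$ is $X_{v,i}$, and we write
$X_v^i=(X_{v,1},\ldots,X_{v,i})$ and $X_{\mc A}=(X_v:v\in\mc A)$. We
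let $[k]=\{1,\ldots,\lceil k\rceil\}$ and take logarithms to base $2$.
All alphabets are finite, except in Remark~\ref{RM:alphabets}.

The network is a directed graph $\mc G=(\mc V,\mc E)$ with $N$ nodes,
source node $1$, and a nonempty set of destinations
$\mc D\subseteq\mc V\setminus\{1\}$. Node $v$ sends $X_v\in\mc X_v$
and receives
\begin{align}
Y_v=f_v(X_{\mc N_v},S)\in\mc Y_v, \label{EQ:channel}
\end{align}
where $\mc N_v=\{u:(u,v)\in\mc E\}$. The states $S_1,\ldots,S_n$ are
i.i.d.\ according to $p(s)$ and independent of the message $M$, which
is uniform on $[2^{nR}]$.

A $(2^{nR},n)$ code is a collection of maps
\begin{align*}
\phi_{1,i}&:[2^{nR}]\to\mc X_1, && i\in[n],\\
\phi_{v,i}&:\mc Y_v^{i-1}\to\mc X_v, && i\in[n],\ v\neq1,\\
\psi_d&:\mc Y_d^n\times\mc S^n\to[2^{nR}], && d\in\mc D.
\end{align*}
Thus only the decoders are given the state. Let $P_e^{(n)}$ be the
probability that $\psi_d(Y_d^n,S^n)\neq M$ for at least one
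$d\in\mc D$. The capacity $C$ is the supremum of the rates $R$ for
which some sequence of codes has $P_e^{(n)}\to0$.

\begin{remark}
As in the code construction of \cite{Lim09}, every node has an
encoder. The encoder of a destination without outgoing edges has no
effect and can be dropped. Other destinations must in general be
allowed to relay, since Theorem~\ref{TH:rate} would otherwise fail for
the noiseless line $1\to2\to3$ with $\mc D=\{2,3\}$.
\end{remark}

A \emph{cut} is a set $\mc U\subset\mc V$ that contains the source and
omits at least one destination. We write $\mc U_d$ for a cut that
omits $d$. A minimum over all cuts is therefore the same as
$\min_{d\in\mc D}\min_{\mc U_d}$.

Fix a product distribution $p(x)=\prod_{v\in\mc V}p(x_v)$ and let
$(X,S)\sim p(x)p(s)$. Write $f_{\mc A}(x,s)$ for the outputs of the
nodes in $\mc A$ when the input vector is $x$ and the state is $s$.
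For a cut $\mc U$, define
\begin{align}
g_{\mc U}(x,s)\triangleq
P\big\{f_{\mc U^c}\big((X_{\mc U},x_{\mc U^c}),s\big)
=f_{\mc U^c}(x,s)\big\}. \label{EQ:g}
\end{align}
This is the probability that no output in $\mc U^c$ changes when the
inputs in $\mc U$ are drawn afresh. Since $X_{\mc U}$ is independent
of $(X_{\mc U^c},S)$, with probability one
\begin{align*}
g_{\mc U}(X,S)=p(Y_{\mc U^c}|X_{\mc U^c},S)\in(0,1],
\end{align*}
and hence
\begin{align}
E[-\log g_{\mc U}(X,S)]=H(Y_{\mc U^c}|X_{\mc U^c},S).
\label{EQ:entropy}
\end{align}

\section{Main Result}

\subsection{General state dependent networks}

The theorem to be proved is the following.

\begin{theorem}[Lim, Kim, and Chung \cite{Lim09}]\label{TH:rate}
The multicast capacity of the network \eqref{EQ:channel}, with the
state sequence known at every destination, satisfies
\begin{align}
C\geq\max_{\prod_{v\in\mc V}p(x_v)}\ \min_{d\in\mc D}\ \min_{\mc U_d}
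H(Y_{\mc U_d^c}|X_{\mc U_d^c},S). \label{EQ:rate}
\end{align}
\end{theorem}

We obtain it from a bound that holds at every block length.

\begin{theorem}\label{TH:error}
In the same setting, fix a product input distribution and
$\rho\in(0,1]$, and let
\begin{align*}
\lambda(\rho)\triangleq
\max_{\text{cuts }\mc U}E\big[g_{\mc U}(X,S)^\rho\big]\in(0,1].
\end{align*}
For all $n\geq1$ and $R\geq0$, there is a $(2^{nR},n)$ code with
\begin{align}
P_e^{(n)}\leq(n+1)^{N-1}\,2^{n\rho R}\,\lambda(\rho)^{n-N+2}.
\label{EQ:error}
\end{align}
\end{theorem}

Both theorems are proved in Section~\ref{SEC:proof}, without appeal to
any earlier coding theorem.

\subsection{Linear finite field fading networks}

Suppose that the inputs and the state $S=(S_{u,v}:(u,v)\in\mc E)$ have
entries in $GF(q)$, and that
\begin{align}
Y_v=\sum_{u\in\mc N_v}S_{u,v}X_u. \label{EQ:linear}
\end{align}
Let $G_{\mc U}$ be the matrix with rows $v\in\mc U^c$ and columns
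$u\in\mc U$ whose entry is $S_{u,v}$ if $(u,v)\in\mc E$ and zero
otherwise. The next consequence of Theorem~\ref{TH:rate} is stated
without proof in \cite{Lim09}. We include the standard argument.

\begin{theorem}[{\cite[Theorem 2]{Lim09}}]
With the state sequence known at every destination, the network
\eqref{EQ:linear} has capacity
\begin{align*}
C=\min_{d\in\mc D}\min_{\mc U_d}E[\rank G_{\mc U_d}]\log q.
\end{align*}
\end{theorem}

\begin{IEEEproof}
The cut-set bound \cite[Theorem 15.10.1]{Cover06}, with $S$ appended
to each destination's output, says that $C$ is at most the right side
of \eqref{EQ:rate} with the maximum extended to all joint
distributions of inputs independent of $S$. Given $(X_{\mc U^c},S)$,
the vector $Y_{\mc U^c}$ lies in a fixed coset of the column space of
$G_{\mc U}$. Hence
$H(Y_{\mc U^c}|X_{\mc U^c},S)\leq E[\rank G_{\mc U}]\log q$.
Independent uniform inputs make $Y_{\mc U^c}$ uniform on that coset,
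which gives equality for all cuts at once. So the cut-set bound meets
\eqref{EQ:rate}.
\end{IEEEproof}

\section{Proof of Theorems \ref{TH:rate} and \ref{TH:error} for
Arbitrary Networks}\label{SEC:proof}

\emph{Codebook generation:} Regard each map $\phi_{v,i}$, $v\in\mc V$,
$i\in[n]$, as a table. It has one entry for each message if $v=1$, and
one for each history $y_v^{i-1}\in\mc Y_v^{i-1}$ if $v\neq1$. Draw
every entry of $\phi_{v,i}$ according to $p(x_v)$. All entries of all
tables are mutually independent, and independent of $(M,S^n)$.

\emph{Encoding:} At time $i$, the source sends $\phi_{1,i}(M)$ and
node $v\neq1$ sends $\phi_{v,i}(Y_v^{i-1})$.

\emph{Decoding:} Given the tables and $S^n$, each message $m$
determines every signal in the network, by induction on time. Denote
these signals by $X_{v,i}(m)$ and $Y_{v,i}(m)$. Destination $d$ knows
$S^n$, so it can compute them. It outputs the smallest $m$ for which
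$Y_d^n(m)$ equals its received sequence.

An error can occur only if $Y_d^n(m)=Y_d^n(M)$ for some $m\neq M$ and
$d\in\mc D$. We bound the probability of this event, averaged over the
tables. By symmetry we may take $M=1$.

The diamond network, with relays $a,b$ and destination $d$, shows what
this event looks like. At first only the source can tell $m$ from $1$.
At some time relay $a$, say, may receive different symbols under the
two messages. From then on it reads different table entries under the
two messages, whatever it receives later. Relay $b$ may follow. The
whole history of the error is then the list of cuts $\{1\}$,
$\{1,a\}$, $\{1,a,b\}$ together with two switching times. We now treat
a general network in the same way.

\emph{Step 1: An error produces a chain of cuts.}
For $m\neq1$ and $i\in[n+1]$, let
\begin{align*}
\mc W_i(m)\triangleq\{1\}\cup
\{v:Y_v^{i-1}(m)\neq Y_v^{i-1}(1)\}.
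\end{align*}
Histories that differ continue to differ, so these sets are nested. If
$Y_d^n(m)=Y_d^n(1)$, none of them contains $d$. They then form a
\emph{chain}, by which we mean a sequence of cuts
\begin{align*}
\{1\}=\mc U_1\subseteq\mc U_2\subseteq\cdots\subseteq\mc U_{n+1}.
\end{align*}
(In this section, subscripts on cuts denote time.) A chain is
determined by the number of its sets that contain $v$, for each
$v\neq1$. This number lies in $\{0,\ldots,n\}$, so there are at most
$(n+1)^{N-1}$ chains.

Fix one chain, and let $\mc I=\{i\in[n]:\mc U_{i+1}=\mc U_i\}$. A cut
has between $1$ and $N-1$ nodes, so the chain grows at most $N-2$
times and
\begin{align}
|\mc I|\geq n-N+2. \label{EQ:steady}
\end{align}
Let $A_i^m$ be the event that $\mc W_j(m)=\mc U_j$ for all $j\leq i$.

\emph{Step 2: Conditioning on the true signals.}
Let $Z_i=(X_{\mc V,i}(1),S_i)$. Take any sequence $z^n$ with
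$z_i=(x_{\mc V,i},s_i)$, and put $y_{v,i}=f_v(x_{\mc N_v,i},s_i)$. By
induction on time, $Z^n=z^n$ holds if and only if $S^n=s^n$ and
\begin{align*}
\phi_{1,i}(1)=x_{1,i},\qquad \phi_{v,i}(y_v^{i-1})=x_{v,i}
\end{align*}
for all $i\in[n]$ and $v\neq1$. These conditions fix exactly one entry
of each table, at a position determined by $z^n$. Consequently:
\begin{itemize}
\item[(a)] $Z_1,\ldots,Z_n$ are i.i.d.\ according to $p(x)p(s)$.
\item[(b)] Given $Z^n=z^n$, all remaining entries are still
independent and have their original distributions.
\end{itemize}

\emph{Step 3: The probability of following the chain.}
Fix $m\neq1$ and $i\in\mc I$. Condition on $Z^n=z^n$ and on all tables
for times before $i$. This determines whether $A_i^m$ occurs, and
which entry each node reads at time $i$ under message $m$. Suppose
that $A_i^m$ occurs.

A node $v\in\mc U_i^c$ has the same history under both messages, so it
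sends $x_{v,i}$. A node in $\mc U_i$ reads an entry of its time-$i$
table other than the fixed one, because its history differs or, for
the source, because $m\neq1$. By (b), the inputs of the nodes in
$\mc U_i$ therefore have conditional distribution
$\prod_{v\in\mc U_i}p(x_v)$.

Since $\mc U_{i+1}=\mc U_i$, the event $A_{i+1}^m$ now occurs exactly
when the outputs in $\mc U_i^c$ at time $i$ agree under the two
messages. By \eqref{EQ:g}, this has conditional probability
$g_{\mc U_i}(z_i)$. Averaging over the earlier tables gives
\begin{align*}
P(A_{i+1}^m|Z^n)=g_{\mc U_i}(Z_i)\,P(A_i^m|Z^n),\qquad i\in\mc I.
\end{align*}
For $i\notin\mc I$ we use only $A_{i+1}^m\subseteq A_i^m$. Thus
\begin{align}
P(A_{n+1}^m|Z^n)\leq\prod_{i\in\mc I}g_{\mc U_i}(Z_i).
\label{EQ:pair}
\end{align}

\emph{Step 4: The union bound.}
There are at most $2^{nR}$ messages $m\neq1$. Applying the union bound
conditionally on $Z^n$ and using \eqref{EQ:pair}, we get
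\begin{align*}
P\Big\{\bigcup_{m\neq1}A_{n+1}^m\Big\}
&\leq E\Big[\min\Big\{1,\,
2^{nR}\prod_{i\in\mc I}g_{\mc U_i}(Z_i)\Big\}\Big]\\
&\leq2^{n\rho R}\prod_{i\in\mc I}E\big[g_{\mc U_i}(X,S)^\rho\big]\\
&\leq2^{n\rho R}\lambda(\rho)^{n-N+2}.
\end{align*}
The second inequality uses $\min\{1,t\}\leq t^\rho$ for $t\geq0$,
together with (a). The third uses \eqref{EQ:steady} and
$\lambda(\rho)\leq1$. By Step~1, summing over the at most
$(n+1)^{N-1}$ chains bounds the average of $P_e^{(n)}$ by the right
side of \eqref{EQ:error}. Some choice of tables does at least as well
as the average, which proves Theorem~\ref{TH:error}.

\emph{Step 5: Choosing $\rho$.}
Let $R<H(Y_{\mc U^c}|X_{\mc U^c},S)$ for every cut $\mc U$. The
function
\begin{align*}
\rho\mapsto E\big[(2^Rg_{\mc U}(X,S))^\rho\big]
\end{align*}
is a finite sum of exponentials and equals $1$ at $\rho=0$. By
\eqref{EQ:entropy}, its derivative there is
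$(R-H(Y_{\mc U^c}|X_{\mc U^c},S))\ln2<0$. There are finitely many
cuts, so $2^{\rho R}\lambda(\rho)<1$ for some $\rho\in(0,1]$. For this
$\rho$, the right side of \eqref{EQ:error} tends to zero exponentially
in $n$. Since the product distribution was arbitrary,
Theorem~\ref{TH:rate} follows.\hfill$\blacksquare$

\begin{remark}\label{RM:alphabets}
Both theorems remain true for countable input and output alphabets and
an arbitrary state space, with measurable $f_v$ and a supremum in
\eqref{EQ:rate}. Steps 1--4 are unchanged if one first conditions on
$S^n$ in Step~2. In Step~5, write $g=g_{\mc U}(X,S)$. Fatou's lemma
gives
\begin{align*}
\liminf_{\rho\downarrow0}\frac{1-E[g^\rho]}{\rho}
\geq E[-\ln g]>R\ln2,
\end{align*}
so $E[g^\rho]<1-\rho R\ln2\leq2^{-\rho R}$ for all small $\rho>0$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ahlswede00}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network
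information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4,
pp.~1204--1216, 2000.

\bibitem{Ratnakar06}
N.~Ratnakar and G.~Kramer, ``The multicast capacity of deterministic
relay networks with no interference,'' \emph{IEEE Trans. Inf. Theory},
vol.~52, no.~6, pp.~2425--2432, 2006.

\bibitem{Avestimehr07}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network
information flow,'' in \emph{Proc. 45th Allerton Conf. Commun., Contr.
Comput.}, 2007, arXiv:0710.3781.

\bibitem{Dana06}
A.~F. Dana, R.~Gowaikar, R.~Palanki, B.~Hassibi, and M.~Effros,
``Capacity of wireless erasure networks,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, no.~3, pp.~789--804, 2006.

\bibitem{Smith07}
B.~Smith and S.~Vishwanath, ``Unicast transmission over multiple
access erasure networks: Capacity and duality,'' in \emph{Proc. IEEE
Information Theory Workshop}, 2007, pp.~331--336.

\bibitem{Lim09}
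S.~H. Lim, Y.-H. Kim, and S.-Y. Chung, ``Deterministic relay networks
with state information,'' 2009, arXiv:0905.3086.

\bibitem{Avestimehr11}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network
information flow: A deterministic approach,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, no.~4, pp.~1872--1905, 2011.

\bibitem{Lim11}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network
coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5,
pp.~3132--3152, 2011.

\bibitem{ElGamal11}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}.
Cambridge University Press, 2011.

\bibitem{Hou13}
J.~Hou and G.~Kramer, ``Short message noisy network coding with a
decode-forward option,'' 2013, arXiv:1304.1692.

\bibitem{Kramer09}
G.~Kramer, ``Pipelined encoding for deterministic and noisy relay
networks,'' 2009, arXiv:0911.3676.

\bibitem{Lun08}
D.~S. Lun, M.~M\'edard, R.~Koetter, and M.~Effros, ``On coding for
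reliable communication over packet networks,'' \emph{Physical
Communication}, vol.~1, no.~1, pp.~3--20, 2008.

\bibitem{Haeupler11}
B.~Haeupler, ``Analyzing network coding gossip made easy,'' in
\emph{Proc. 43rd ACM Symp. Theory of Computing}, 2011,
arXiv:1010.0558.

\bibitem{Gallager65}
R.~G. Gallager, ``A simple derivation of the coding theorem and some
applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1,
pp.~3--18, 1965.

\bibitem{Cover06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory},
2nd~ed. New York: Wiley, 2006.

\end{thebibliography}
\end{document}
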